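# RootSHAP-IQ: Surrogate-Level Accuracy for any-order Shapley Interactions without Fitting the Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values (SV) and Shapley interactions explain a black box model through its behavior on subsets of $d$ features, and they must be estimated from a limited number $K$ of evaluations. Leading estimators fit a surrogate, so that only the residual causes sampling error. However, a surrogate with all interactions up to order $\ell$ takes about $d^\ell$ evaluations to fit. We show that its benefit is available at a far smaller budget. For every cardinal interaction index of order $s$, we construct RootSHAP-IQ, an unbiased estimator that needs only $K\ge d^{\lfloor(\ell+s)/2\rfloor+o(1)}$ evaluations. On every game, up to logarithmic factors, it meets the error bound that SHAP-IQ would have if the best order-$\ell$ surrogate were supplied for free. For the SV, this budget is roughly the square root of the number of surrogate parameters. We prove that the exponent is optimal, even for adaptive and biased estimators. For the SV, pairwise Shapley interactions and top-order Faith-Shap interactions, it follows that one estimator is minimax optimal, up to logarithms, for all rates of interaction decay at once.

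## 1 Introduction

The SV and its extensions to groups of features are standard tools for explaining machine learning models. Their exact computation requires $2^d$ model evaluations, so the central algorithmic question is how much accuracy a budget of $K$ evaluations can buy.

Fumagalli et al. [9] introduced SHAP-IQ, an unbiased estimator for every cardinal interaction index (CII). Its variance scales with the magnitude of the whole game. On their language model it lost to kernel-based regression, which lacked guarantees and applied to only one index, and they concluded that no method is best everywhere. Later work explained the advantage of regression: a fitted surrogate acts as a control variate, and the error scales with its residual [15, 16, 25]. This advantage is expensive. For the SV, removing all interactions up to order four in this way takes about $d^3$ evaluations, and order ten takes about $d^9$.

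In this work, we determine how many orders of interaction a given budget can remove from the error. For the SV, order four costs $d^{2+o(1)}$ evaluations and order ten costs $d^{5+o(1)}$. Such budgets are far too small to learn the surrogate, and our estimator never does.

**Contribution.**

- We show that an order-$\ell$ surrogate of any game can be evaluated at a coalition from a *constant* number of model evaluations, with noise comparable to the residual (Theorem 4.1).
- We construct $d^{\lfloor(\ell+s)/2\rfloor+o(1)}$ coalitions that determine every order-$s$ CII of every order-$\ell$ game *stably*, that is, with small weights (Theorem 4.2).
- We combine both in RootSHAP-IQ, which is unbiased and attains the error bound of the best order-$\ell$ surrogate on every game, up to logarithms (Theorem 4.4, our main result).
- We prove a matching lower bound on the budget (Theorem 4.5) and deduce minimax optimality for all rates of interaction decay (Corollary 4.6).

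## 2 Related Work

The Shapley Interaction Index (SII) [12], the Shapley Taylor index (STI) [19] and the Faith-Shap index (FSI) [22] are CIIs. SHAP-IQ [9] estimates CIIs by importance sampling. Optimal sampling distributions for semivalues are studied in [14].

Leverage SHAP [16] has an error bound in terms of the residual of an additive surrogate, from about $d\log d$ evaluations. KernelSHAP-IQ [10], PolySHAP [11] and OddSHAP [8] fit interaction terms as well. Regression MSR [25] and ProxySHAP [20] fit a general proxy and estimate the index of the residual by sampling, and we use the same decomposition. Liu et al. [15] give a common first-order analysis of such estimators. To our knowledge, all earlier bounds for the SV in terms of an order-$\ell$ residual require enough evaluations to fit the surrogate, or its odd part under paired sampling.

The closest work is by Uribarri and Matakos [23]. They show that $\Theta(d^{\lfloor(\ell+s)/2\rfloor})$ evaluations are necessary and sufficient to compute SII *exactly* when the game has *no* interactions above order $\ell$. Their optimal rules read only very small and very large coalitions, and so cannot see a residual on the other coalitions. Their deterministic ArraySHAP adds an orthogonal array for $\ell=4$. We show that the same exponent governs approximation on arbitrary games, with squared error of order $\text{residual}^2/K$. Our lower bound also covers estimators that are allowed to err.

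Our constructions borrow several ideas. Binary codes give small exact designs for the uniform distribution [2, 13], whereas Shapley indices involve all biased product distributions [17]. To reach these, we use Smolyak's combination technique [18] and a signed, low-weight variant of Alon's hypergraph decomposition [1]. The latter rests on Behrend's sphere argument [4], in the manner of multiparty equality tests [5]. Our local evaluation is related to self-correction of polynomials on the cube [3], which addresses sparse corruptions instead of a dense residual. The lower bound combines a rank–trace inequality in the style of Welch [24] with the standard Gaussian argument against adaptivity [21].

## 3 Cardinal Interaction Indices and Surrogate-based Approximation

**Notations.** A game is a real function $\nu$ on the subsets of $D=\{1,\dots,d\}$. We identify a coalition $T$ of size $t$ with its indicator $x\in\{0,1\}^d$, and write $v^U=\prod_{i\in U}v_i$ for a vector $v$. The space $\mathcal G_\ell$ of games of *order* at most $\ell$ consists of the polynomials in $x$ of degree at most $\ell$. The expectation over independent Bernoulli$(p)$ coordinates is $\mathbb E_p$.

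Let $\|f\|_{(t)}^2$ be the mean of $f^2$ over coalitions of size $t$. A distribution $q$ on sizes defines the law $q(T)=q_t/\binom dt$ and the norm $\|f\|_q^2=\sum_tq_t\|f\|_{(t)}^2$. The uniform distribution on sizes $0,\dots,d$ is $u$.

Throughout, $1\le s\le\ell$ are fixed, $d\ge\max(3,\ell)$, and
$$r:=\lfloor(\ell+s)/2\rfloor .$$
Constants $c,C>0$ depend only on $\ell$ and may change from line to line. We write $X\lesssim Y$ for $X\le(\log d)^CY$.

**Definition 3.1 (CII [12]).** A CII of order $s$ with real weights $m$, not all zero, assigns to each set $S$ of size $s$ the score
$$I_\nu(S)=\sum_{T\subseteq D\setminus S}m(t)\,\delta_S^\nu(T),\qquad \delta_S^\nu(T)=\sum_{V\subseteq S}(-1)^{s-|V|}\nu(T\cup V).$$

Collecting terms as in [9] gives $I_\nu(S)=\sum_{T\subseteq D}\gamma(T,S)\nu(T)$, where $\gamma(T,S)=(-1)^{|S\setminus T|}m(|T\setminus S|)$. We measure the scale of an index by
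$$a_t:=\binom dt\|\gamma(\cdot,S)\|_{(t)},\qquad A:=\sum_{t=0}^da_t .$$
By symmetry, these numbers do not depend on $S$.

### 3.1 Shapley Interactions and other CIIs

The common indices have weights
$$m(t)=\int p^t(1-p)^{d-s-t}\,d\eta(p) \tag{1}$$
for a probability measure $\eta$ on $(0,1)$. It is uniform for SII, which is the SV when $s=1$. It is $\mathrm{Beta}(1,s)$ for top-order STI, $\mathrm{Beta}(s,s)$ for top-order FSI, and the point mass at $1/2$ for Banzhaf interactions.

**Proposition 3.2.** *Under (1), $A\le\int\min\{(p(1-p))^{-s/2},(4d)^{s/2}\}\,d\eta(p)$.*

Thus $A\le\pi$ for the SV, and $A=O(1)$ for top-order FSI and Banzhaf interactions. For SII and top-order STI, $A=O(\log d)$ when $s=2$ and $A=O(d^{s/2-1})$ when $s\ge3$.

### 3.2 Baseline: SHAP-IQ with an Oracle Surrogate

We assess an estimator by
$$\mathrm{MSE}(\nu):=\operatorname{avg}_{|S|=s}\ \mathbb E\big(\hat I(S)-I_\nu(S)\big)^2 .$$
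Fix the sampling distribution $q_t:=\frac{a_t}{2A}+\frac1{2(d+1)}$. Cauchy–Schwarz and symmetry give, for all $f$, $S$ and $T$,
$$\sum_T|\gamma(T,S)f(T)|\le A\max_t\|f\|_{(t)},\qquad \operatorname{avg}_S\frac{\gamma(T,S)^2}{q(T)^2}=\frac{a_t^2}{q_t^2}\le4A^2,\qquad \|f\|_u^2\le2\|f\|_q^2. \tag{2}$$

In its plain form, SHAP-IQ averages $\gamma(T,S)\nu(T)/q(T)$ over $K$ draws $T\sim q$, so its MSE is at most $4A^2\|\nu\|_q^2/K$. If an oracle supplied the best surrogate $g\in\mathcal G_\ell$, we could compute $I_g$ exactly and run SHAP-IQ on $\nu-g$. This would give
$$\mathrm{MSE}(\nu)\le\frac{4A^2\,\sigma_\ell(\nu)^2}{K},\qquad \sigma_\ell(\nu):=\min_{g\in\mathcal G_\ell}\|\nu-g\|_q. \tag{3}$$
Our goal is to attain (3) without the oracle, at the smallest possible budget.

## 4 RootSHAP-IQ: Approximation with an Implicit Surrogate

The oracle estimator uses the surrogate in two ways: it needs its values at the sampled coalitions, and it needs its scores. Section 4.1 obtains both without learning any coefficient. Section 4.2 shows that the resulting budget is optimal, and Section 4.3 treats the SV. The proofs are in the appendix.

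### 4.1 The RootSHAP-IQ Estimator

The first ingredient is local access to a surrogate $\Pi\nu$.

**Theorem 4.1 (Local surrogate).** *Fix $B\ge1$, on which constants may also depend. There are linear maps $\Pi,R$ on games that commute with permutations of the features, and for each coalition $x$ a random linear functional $L_x$ that reads at most $2^{\ell+2}$ values of a game, with the following properties for all games $f$.*

- *(a) $\Pi f\in\mathcal G_\ell$. For $g\in\mathcal G_\ell$ we have $\Pi g=g$, $Rg=0$, and $L_xg=g(x)$ with probability one.*
- *(b) $\mathbb E\,L_xf=\Pi f(x)+Rf(x)$ and $\max_t\|Rf\|_{(t)}\le d^{-B}\|f\|_u$.*
- *(c) For every size $t$, $\ \operatorname{avg}_{|x|=t}\mathbb E(L_xf)^2\lesssim\|f\|_u^2$.*

By (a), subtracting $g\in\mathcal G_\ell$ from $\nu$ does not change the variance of $L_x\nu$. By (c), this variance is therefore governed by the residual alone.

The second ingredient turns surrogate values into scores. As the values are noisy, it is essential that the weights are small.

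**Theorem 4.2 (Stable designs).** *There is a list of $N\le d^re^{C\sqrt{\log d}}$ coalitions $x_1,\dots,x_N$ such that:*

- *(a) For every $p\in[0,1]$ there are weights $|\omega_k(p)|\lesssim1/N$ with $\mathbb E_p\,g=\sum_k\omega_k(p)g(x_k)$ for all $g\in\mathcal G_{2r+1}$.*
- *(b) For every CII of order $s$ there are weights $|w_k(S)|\lesssim A/N$ with $I_g(S)=\sum_kw_k(S)g(x_k)$ for all $g\in\mathcal G_\ell$ and all $S$.*

Choose the constant $B$ so that $d^{2B}\ge(d+1)N$.

**Definition 4.3 (RootSHAP-IQ).** One *round* independently draws a uniform permutation $\pi$ of $D$, coalitions $T_1,\dots,T_N\sim q$ and a coalition $X\sim u$. With independent copies of $L$, it computes
$$Y_1(S)=\sum_{k=1}^Nw_k(\pi^{-1}S)\,L_{\pi x_k}\nu,\qquad Y_2(S)=\frac1N\sum_{k=1}^N\frac{\gamma(T_k,S)}{q(T_k)}\big(\nu(T_k)-L_{T_k}\nu\big),$$
$$Y_3(S)=\beta_S(X)\big(\nu(X)-L_X\nu\big),$$
and returns $Y_1+Y_2-Y_3$. The function $\beta_S$ is defined in (8) and does not depend on $\nu$. A round uses at most $2^{\ell+4}N$ evaluations. RootSHAP-IQ averages $\lfloor K/(2^{\ell+4}N)\rfloor$ independent rounds.

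Here $Y_1$ estimates the scores of the surrogate, $Y_2$ is SHAP-IQ on the residual, and $Y_3$ cancels the small bias caused by $R$.

**Theorem 4.4 (Main result).** *For every CII of order $s$ and every budget $K\ge d^{\lfloor(\ell+s)/2\rfloor}e^{C\sqrt{\log d}}$, RootSHAP-IQ uses at most $K$ non-adaptive evaluations. For every game $\nu$, it is unbiased and satisfies*
$$\mathrm{MSE}(\nu)\le(\log d)^C\,\frac{A^2\,\sigma_\ell(\nu)^2}{K}.$$

This is the oracle bound (3) up to logarithms, with no assumption on the game. The estimator can also be combined with any proxy $\hat\nu$ that is fitted on separate evaluations and has known scores, such as a tree ensemble. Running it on $\nu-\hat\nu$ replaces $\sigma_\ell(\nu)$ by $\sigma_\ell(\nu-\hat\nu)$.

### 4.2 Optimality of RootSHAP-IQ

Fix $r-s$ disjoint pairs of features outside $S$. Let $\kappa$ be the sum of $m(t)$ over all $T\subseteq D\setminus S$ that contain exactly one feature of each pair. Under (1), $\kappa=\int(2p(1-p))^{r-s}d\eta(p)$. This is a positive constant for all indices of Section 3.1.

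**Theorem 4.5 (Lower bound).** *Let $1\le K\le\frac14\lfloor d/(2r)\rfloor^r$ and $\sigma>0$. Every estimator with at most $K$ evaluations, possibly adaptive, randomized and biased, satisfies*
$$\sup_{\nu\in\mathcal G_\ell,\ \|\nu\|_q\le\sigma}\mathrm{MSE}(\nu)\ \ge\ c\,\frac{\kappa^2\sigma^2}{\max(K,d^s)}.$$

The two theorems exhibit a transition at $K=d^{r+o(1)}$. Below it, the interactions of order at most $\ell$ cause an error at the Monte Carlo scale, whatever the estimator. Above it, they cause none. This identifies the best possible error under any assumption on how the residuals $\sigma_j(\nu)$ decay.

**Corollary 4.6 (Simultaneous minimax optimality).** *Consider the SV, pairwise SII, pairwise top-order STI, or top-order FSI or Banzhaf interactions of any order $s$. Fix a non-integer $\alpha>s$, and let $K=\lceil d^\alpha\rceil$ and $\ell=2\lfloor\alpha\rfloor+1-s$. For all $d\ge d_0(\alpha)$ and every sequence $\tau_0\ge\tau_1\ge\dots\ge0$, the class $\mathcal C_\tau=\{\nu:\sigma_j(\nu)\le\tau_j\text{ for all }j\}$ satisfies*
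$$c\,\frac{\tau_\ell^2}K\ \le\ \inf_{\hat I}\ \sup_{\nu\in\mathcal C_\tau}\mathrm{MSE}(\nu)\ \le\ (\log d)^C\,\frac{\tau_\ell^2}K,$$
*where the infimum is over all estimators with $K$ evaluations. RootSHAP-IQ attains the upper bound without knowing $\tau$.*

### 4.3 RootSHAP-IQ for the Shapley Value

For the SV, $a_t=(t(d-t))^{-1/2}$ for $0<t<d$. Theorem 4.4 states that $K\ge d^{r+o(1)}$ evaluations give
$$\mathbb E\,\|\hat I-I^{\mathrm{SV}}_\nu\|_2^2\ \lesssim\ \frac dK\,\sigma_{2r}(\nu)^2 .$$
The table lists the highest order that is removed from the error.

| Budget, up to a factor $d^{o(1)}$ | $d$ | $d^2$ | $d^3$ | $d^4$ | $d^5$ |
|---|---|---|---|---|---|
| Fully fitted polynomial surrogate, paired sampling | 2 | 2 | 4 | 4 | 6 |
| RootSHAP-IQ (optimal by Theorem 4.5) | 2 | 4 | 6 | 8 | 10 |

Efficiency can be enforced with two more evaluations, by projecting orthogonally onto the hyperplane $\sum_i\hat I(i)=\nu(D)-\nu(\emptyset)$. This preserves unbiasedness and does not increase the error.

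## 5 Limitations

Our results concern fixed orders and large $d$. The factors $(\log d)^C$ and $e^{C\sqrt{\log d}}$ are large. We report no experiments and do not claim a practical gain at common feature counts. For the SV with $\ell\le2$, regression already has the optimal exponent and smaller overhead.

We count only model evaluations. One game-independent step in the construction of $L_x$ uses convex duality, and we do not analyze its running time. For SII and STI with $s\ge3$, we prove that the budget exponent is optimal, but not that the factor $A^2$ is.

## 6 Conclusion

A surrogate need not be learned in order to serve as a control variate. For every CII, the error bound of the best order-$\ell$ surrogate is available, up to logarithms, from $d^{\lfloor(\ell+s)/2\rfloor+o(1)}$ evaluations. For the standard indices, no smaller exponent suffices. RootSHAP-IQ thus combines the generality and unbiasedness of SHAP-IQ with the accuracy of regression.

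**Future work.** It is open whether $O(d^r)$ evaluations can attain (3) up to a constant factor. It would also be useful to extend local evaluation to surrogate classes other than low-order polynomials.

---

# Appendix

**Organisation of the Appendix.** Appendix A states the published results that we use. Appendix B proves all claims in their order of appearance.

## A Known Results

**Independent signs [2].** For fixed $a\ge0$ there is a multiset of $O(d^a)$ vectors in $\{\pm1\}^d$ on which any $2a+1$ or fewer coordinates are independent and uniform.

**Markov's inequality [7].** A polynomial $P$ of degree $n$ on an interval of length $b$ satisfies $\sup|P'|\le(2n^2/b)\sup|P|$.

**Whitney's inequality [6].** Let $\Omega=[0,1]^2$. For $h\in\mathbb R^2$ put
$$\Omega_h=\{y\in\Omega:y+(\ell+1)h\in\Omega\},\qquad\Delta_h\Phi(y)=\sum_{k=0}^{\ell+1}(-1)^k\binom{\ell+1}k\Phi(y+kh).$$
Then every $\Phi\in L^1(\Omega)$ satisfies
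$$\min_{\deg P\le\ell}\int_\Omega|\Phi-P|\ \le\ C\sup_h\int_{\Omega_h}|\Delta_h\Phi|,$$
where $\deg$ is the total degree.

## B Proofs

### B.1 Proof of Proposition 3.2

Let
$$\psi_{S,p}(x)=\prod_{i\in S}\frac{x_i-p}{p(1-p)}.$$
By (1), $\gamma(T,S)=\int\mathbb P_p(T)\psi_{S,p}(T)\,d\eta(p)$. Minkowski's inequality gives
$$A\le\int\sum_t\mathbb P_p(|x|=t)\,\|\psi_{S,p}\|_{(t)}\,d\eta(p).$$
By Jensen's inequality, the sum is at most $(\mathbb E_p\psi_{S,p}^2)^{1/2}=(p(1-p))^{-s/2}$.

Given the size $t$, each possible value of $T\cap S$ has probability at least $d^{-s}$. Hence $\|\psi_{S,p}\|_{(t)}\le d^{s/2}\operatorname{avg}_{|x|=t}|\psi_{S,p}(x)|$. The sum is therefore also at most $d^{s/2}\mathbb E_p|\psi_{S,p}|=d^{s/2}2^s$. ∎

### B.2 Proof of Theorem 4.1

We first define $\Pi f(x)$ and approximate it by an integral over a two-parameter family of product distributions. We then estimate this integral in a way that is exact on $\mathcal G_\ell$.

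Let $F$ be the multilinear extension of $f$. Let $F_U(p)$ be its mixed partial derivative in the coordinates of $U$ at the point $p\mathbf1$. We use the standard identities
$$F(p\mathbf1+v)=\sum_UF_U(p)v^U,\qquad\mathbb E_pf^2=\sum_U(p(1-p))^{|U|}F_U(p)^2,\qquad\int_0^1\mathbb E_pf^2\,dp=\|f\|_u^2 .$$
For a coalition $x$, write $\theta=|x|/d$ and $v=x-\theta\mathbf1$.

**Step 1: the projection.** Let $J=[\frac13,\frac23]$, and let $k_j$ be the reproducing kernel of the polynomials of degree at most $j$ in $L^2(J)$. It has degree at most $j$ in each variable, and $\int_Jk_j(\theta,p)P(p)\,dp=P(\theta)$ for all real $\theta$ whenever $\deg P\le j$. Define
$$\Pi f(x)=\sum_{|U|\le\ell}v^U\int_Jk_{\ell-|U|}(\theta,p)\,F_U(p)\,dp .$$
Since $\theta$ and $v$ are linear in $x$, we have $\Pi f\in\mathcal G_\ell$. If $f\in\mathcal G_\ell$, then $\deg F_U\le\ell-|U|$, and so $\Pi f(x)=\sum_Uv^UF_U(\theta)=f(x)$.

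**Step 2: an integral formula.** Let $J'=[-\frac14,\frac14]$ and $n\ge\ell$. Let $e_0,\dots,e_n$ be the orthonormal Legendre polynomials on $J'$, which satisfy $|e_i|\le\sqrt{4i+2}$. For $0\le j\le\ell$ put $\varphi_j=\sum_{i\le n}e_i^{(j)}(0)\,e_i/j!$. Then
$$\int_{J'}\varphi_j(\rho)\rho^i\,d\rho=\mathbf1(i=j)\qquad(0\le i\le n),$$
and $|\varphi_j|\le Cn^{2\ell+2}$ on $J'$ by Markov's inequality. Define
$$\lambda_\theta(p,\rho)=\sum_{j=0}^\ell k_{\ell-j}(\theta,p)\varphi_j(\rho),\qquad\Lambda f(x)=\iint_{J\times J'}\lambda_\theta(p,\rho)\,F(p\mathbf1+\rho v)\,dp\,d\rho,$$
and set $R=\Lambda-\Pi$. These maps commute with permutations. When $F(p\mathbf1+\rho v)$ is expanded, the terms with $|U|\le n$ contribute exactly $\Pi f(x)$. Hence
$$Rf(x)=\iint_{J\times J'}\lambda_\theta(p,\rho)\sum_{|U|>n}\rho^{|U|}F_U(p)v^U\,dp\,d\rho .$$
In particular, $R$ vanishes on $\mathcal G_\ell$.

Fix $t$, and hold $\theta=t/d$ fixed. Under $\mathbb P_\theta$, the size $t$ is the most likely one, so it has probability at least $1/(d+1)$. Moreover, the functions $(x-\theta\mathbf1)^U$ are orthogonal under $\mathbb P_\theta$. Therefore
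$$\Big\|\sum_{|U|>n}\rho^{|U|}F_U(p)v^U\Big\|_{(t)}^2\le(d+1)\sum_{|U|>n}\big(\rho^2\theta(1-\theta)\big)^{|U|}F_U(p)^2\le(d+1)4^{-n}\,\mathbb E_pf^2,$$
where we used $\rho^2\theta(1-\theta)\le\frac1{64}\le\frac14p(1-p)$ on $J\times J'$. Minkowski's inequality now gives
$$\|Rf\|_{(t)}\le Cn^{2\ell+2}\sqrt{d+1}\;2^{-n}\|f\|_u .$$
Take $n=\lceil C'\log d\rceil$ with a large enough constant $C'$. Then $\|Rf\|_{(t)}\le d^{-B}\|f\|_u$ and $|\lambda_\theta|\lesssim1$.

**Step 3: passing to the square.** Fix $x$. For $y=(y_1,y_2)\in\Omega$, let $\mathcal D_y$ be the product law on $\{0,1\}^d$ whose $i$-th mean is $y_1$ if $x_i=0$ and $y_2$ if $x_i=1$. Put
$$\Phi(y)=\mathbb E_{\mathcal D_y}f,\qquad\Psi_x(y)=\mathbb E_{\mathcal D_y}f^2 .$$
The function $\Phi$ is a polynomial of degree at most $d$. At $y^\circ=(0,1)$, the law $\mathcal D_{y^\circ}$ is the point mass at $x$.

The linear substitution $y=(p-\rho\theta,\ p+\rho(1-\theta))$ has determinant one. It maps $J\times J'$ into $\Omega$, maps $(\theta,1)$ to $y^\circ$, and turns $F(p\mathbf1+\rho v)$ into $\Phi(y)$. Also, $\iint\lambda_\theta\,p^i\rho^j=\theta^i$ for $i+j\le\ell$. We thus obtain a function $\lambda$ on $\Omega$, independent of $f$, with
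$$|\lambda|\lesssim1,\qquad\Lambda f(x)=\int_\Omega\lambda\Phi,\qquad\int_\Omega\lambda P=P(y^\circ)\ \text{ whenever }\deg P\le\ell . \tag{4}$$

**Step 4: estimators that vanish on $\mathcal G_\ell$.** For $y\in\Omega_h$, independently draw $Z\sim\mathcal D_y$, $Z'\sim\mathcal D_{y+(\ell+1)h}$, and a uniform color in $\{0,\dots,\ell\}$ for each feature. For a set $\Gamma$ of colors, let $Z^\Gamma$ agree with $Z'$ on the features whose color is in $\Gamma$, and with $Z$ elsewhere. Then $Z^\Gamma\sim\mathcal D_{y+|\Gamma|h}$. Define
$$\mathcal N_{y,h}f=\sum_\Gamma(-1)^{|\Gamma|}f(Z^\Gamma).$$
This reads $2^{\ell+1}$ values, and $\mathbb E\,\mathcal N_{y,h}f=\Delta_h\Phi(y)$. A monomial of degree at most $\ell$ misses some color, and toggling that color cancels its terms in pairs. Hence $\mathcal N_{y,h}g=0$ for all $g\in\mathcal G_\ell$, for every outcome of the draws.

**Step 5: construction of $L_x$.** Draw $y'$ uniformly from $\Omega$, put $h=(y'-y^\circ)/(\ell+1)$, and let
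$$L'f=f(x)-\mathcal N_{y^\circ,h}f=-\sum_{\Gamma\ne\emptyset}(-1)^{|\Gamma|}f(Z^\Gamma).$$
Then $L'g=g(x)$ for $g\in\mathcal G_\ell$. For $1\le k\le\ell+1$, the point $y^\circ+kh$ has a density on $\Omega$ that is bounded by $(\ell+1)^2$. Let $\lambda'$ be the combination of these densities with coefficients $(-1)^{k+1}\binom{\ell+1}k$. Then
$$|\lambda'|\le C,\qquad\mathbb E\,L'f=\int_\Omega\lambda'\Phi,\qquad\mathbb E(L'f)^2\le C\int_\Omega\Psi_x .$$
If $\deg P\le\ell$, then $\Delta_hP=0$, and so $\int\lambda'P=P(y^\circ)$.

It remains to correct the mean. By (4), $\lambda-\lambda'$ annihilates the polynomials of degree at most $\ell$. Whitney's inequality therefore gives a number $W\lesssim1$ such that
$$\int_\Omega(\lambda-\lambda')P\le W\sup_h\int_{\Omega_h}|\Delta_hP| \tag{5}$$
for all $P$ in the finite-dimensional space of polynomials of degree at most $d$.

Let $\mathcal K$ be the convex hull of the functionals $P\mapsto\int_{\Omega_h}\zeta\,\Delta_hP$ on this space, over all $h$ and all measurable $|\zeta|\le1$. By (5) and the separation theorem, the functional $P\mapsto\int(\lambda-\lambda')P$ lies in $W\overline{\mathcal K}$. Since $\mathcal K$ is convex and symmetric, $0$ is in its relative interior, and so $\overline{\mathcal K}\subseteq2\mathcal K$. Thus there is a random pair $(h,\zeta)$, taking finitely many values and independent of $f$, such that
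$$\int_\Omega(\lambda-\lambda')\Phi=2W\,\mathbb E\int_{\Omega_h}\zeta\,\Delta_h\Phi .$$

Draw this pair and a uniform $y\in\Omega$. Let $L''f=2W\zeta(y)\,\mathcal N_{y,h}f$ if $y\in\Omega_h$, and $L''f=0$ otherwise. Then $L''$ vanishes on $\mathcal G_\ell$ and has mean $\int(\lambda-\lambda')\Phi$. Since $\int_{\Omega_h}\Psi_x(y+kh)\,dy\le\int_\Omega\Psi_x$ for $0\le k\le\ell+1$, its second moment is at most $CW^2\int_\Omega\Psi_x$.

Set $L_x=L'+L''$. It reads at most $2^{\ell+2}$ values and has mean $\Lambda f(x)$. This proves (a) and (b), together with $\mathbb E(L_xf)^2\lesssim\int_\Omega\Psi_x$.

**Step 6: the second moment.** Draw $x$ uniformly of size $t$, $y$ uniformly from $\Omega$, and $Z\sim\mathcal D_y$. The law of $Z$ is invariant under permutations. The numbers of elements of $Z$ inside and outside $x$ are independent and uniform on $\{0,\dots,t\}$ and $\{0,\dots,d-t\}$. Hence every value of $|Z|$ has probability at most $1/(\max(t,d-t)+1)\le2/(d+1)$. Therefore
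$$\operatorname{avg}_{|x|=t}\int_\Omega\Psi_x=\mathbb Ef(Z)^2\le2\|f\|_u^2,$$
which proves (c). ∎

### B.3 Proof of Theorem 4.2

We begin by decomposing the set of increasing tuples into products of disjoint sets.

**Lemma B.1.** *For $1\le j\le2r+1$ there is an identity on $D^j$,*
$$\mathbf1(i_1<\dots<i_j)=\sum_k\xi_k\prod_{c=1}^j\mathbf1(i_c\in V_{k,c}),$$
*with at most $d^{\lfloor j/2\rfloor}e^{C\sqrt{\log d}}$ terms and real weights satisfying $\sum_k|\xi_k|\lesssim1$. For each $k$, the sets $V_{k,1},\dots,V_{k,j}$ are pairwise disjoint.*

*Proof.* Label the features, in lexicographic order, by distinct strings of $n=\lceil\log_2d\rceil$ bits.

*Types.* For an increasing tuple and $c<j$, let $p_c$ be the first position at which $i_c$ and $i_{c+1}$ differ. Let $M=\{p_1,\dots,p_{j-1}\}$. The *type* of the tuple consists of the list $(p_c)$ and the restrictions of $i_1,\dots,i_j$ to $M$. There are at most $n^j2^{j^2}\lesssim1$ types, so it suffices to decompose the indicator of one type that occurs.

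Let $D_c$ be the set of features with the restriction prescribed for $i_c$. These sets are disjoint, because for $c<c'$ the strings $i_c$ and $i_{c'}$ first differ at $\min(p_c,\dots,p_{c'-1})\in M$. An arbitrary tuple is increasing and of the given type exactly when both of the following hold:

- $i_c\in D_c$ for all $c$;
- for all $c<j$, the strings $i_c$ and $i_{c+1}$ agree at all positions before $p_c$ that are not in $M$.

The positions outside $M$ form at most $j$ intervals. On each interval, the second condition partitions $\{1,\dots,j\}$ into groups whose substrings must coincide. At most $\lfloor j/2\rfloor$ of these groups have more than one member.

*Equality tests.* Consider a group of $g\le j$ substrings with $n'$ bits each. Put $b=\lceil\sqrt n\rceil$, and cut the interval into at most $b$ chunks of at most $b$ bits. Reading the chunks as integers gives vectors $v_1,\dots,v_g$. They are all equal if and only if
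$$\sum_{c<g}(v_c-v_g)=0\qquad\text{and}\qquad\sum_{c<g}\big(\|v_c\|_2^2-\|v_g\|_2^2\big)=0,$$
because these equations imply $\sum_{c<g}\|v_c-v_g\|_2^2=0$.

An integer $z$ with $|z|<H$ satisfies $\mathbf1(z=0)=H^{-1}\sum_{a=0}^{H-1}e^{2\pi\mathrm iaz/H}$. We apply this to each scalar equation. For a chunk of $b'$ bits, let $H$ be the least power of two that is at least $j2^{b'}$. For the quadratic equation, let $H$ be the least power of two $H_0\ge jb4^b$. All these moduli divide $H_0\le e^{C\sqrt n}$.

Multiplying the identities expresses the equality indicator as an average of at most $2^{n'}(2j)^bH_0\le2^{n'}e^{C\sqrt n}$ products. Each factor of a product depends on one string and takes values in the $H_0$-th roots of unity.

*Combining the tests.* There are at most $j^2$ tests, and their lengths $n'$ sum to at most $n\lfloor j/2\rfloor$. The indicator of the type is therefore an average of at most $2^{n\lfloor j/2\rfloor}e^{C\sqrt n}$ products
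$$\prod_c\mathbf1(i_c\in D_c)\,\chi_c(i_c),$$
where each $\chi_c$ takes values in the $H_0$-th roots of unity.

A real function $\chi$ with values $z_1<z_2<\cdots$ in $[-1,1]$ equals $z_1+\sum_{a\ge2}(z_a-z_{a-1})\mathbf1(\chi\ge z_a)$. Apply this to the real and imaginary parts of $\chi_c$. It writes $\mathbf1_{D_c}\chi_c$ as a combination of at most $2H_0$ indicators of subsets of $D_c$, with total absolute weight at most $6$. Expanding the products and taking real parts proves the lemma. ∎

Say that a function $Q$ on subsets $U\subseteq D$ has *exponent $a$* if
$$Q(U)=\sum_k\xi_k\,y_k^U\quad\text{for all }U,\qquad y_k\in\{\pm1\}^d,$$
with at most $d^ae^{C\sqrt{\log d}}$ terms and $\sum_k|\xi_k|\lesssim1$. Exponents add under products. They are preserved by sums of a bounded number of functions. They are also preserved by passing to $U\mapsto Q(U\cap V)$, which sets the coordinates outside $V$ to $1$.

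We construct functions $Q_a^0$ and $Q_a^1$ of exponent $a$, for $0\le a\le r$, such that
$$Q_a^\epsilon(U)=\mathbf1(|U|=\epsilon)\qquad\text{whenever }|U|\le2a+1+\epsilon. \tag{6}$$
Averaging over the independent signs of Appendix A gives every $Q_a^0$. We take $Q_0^1(U)=\frac12(1-(-1)^{|U|})$. The remaining $Q_a^1$ will come from the next lemma.

**Lemma B.2.** *Let $1\le j\le2r+1$, and suppose that $Q_0^1,\dots,Q_b^1$ exist. Then there is a function $P_{j,b}$ of exponent $\lfloor j/2\rfloor+b$ that equals $\mathbf1(|U|=j)$ for all $|U|\le j+2b+1$.*

*Proof.* Put $\nabla_a^\epsilon=Q_a^\epsilon-Q_{a-1}^\epsilon$, with $Q_{-1}^\epsilon=0$. By (6), $\nabla_a^\epsilon(U)=0$ if $|U|<2a+\epsilon$. For disjoint sets $V_1,\dots,V_j$, let $V_0$ be the complement of their union, and write $U_c=U\cap V_c$. The function
$$G(U)=\sum_{a_0+\dots+a_j\le b}\nabla_{a_0}^0(U_0)\prod_{c=1}^j\nabla_{a_c}^1(U_c),$$
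where all $a_c\ge0$, has exponent $b$.

Let $|U|\le j+2b+1$. A product of the displayed form can be nonzero only if $|U|\ge j+2\sum_ca_c$. Hence the products with $\sum_ca_c>b$ vanish, and we may extend the sum to all $0\le a_c\le b$. It then telescopes to
$$G(U)=Q_b^0(U_0)\prod_{c=1}^jQ_b^1(U_c).$$
If some $U_c$ with $c\ge1$ is empty, this is zero. Otherwise $|U_0|\le2b+1$ and all $|U_c|\le2b+2$, so (6) applies to every factor. In both cases, $G(U)$ is the indicator that $U$ consists of exactly one element from each of $V_1,\dots,V_j$.

Now set $P_{j,b}=\sum_k\xi_kG_k$, where $G_k$ is built from the sets $V_{k,1},\dots,V_{k,j}$ of Lemma B.1. It has exponent $\lfloor j/2\rfloor+b$. If $|U|\ne j$, every $G_k(U)$ is zero. If $|U|=j$, summing the identity of Lemma B.1 over all orderings of $U$ gives $P_{j,b}(U)=1$. ∎

**The induction.** Given $Q_0^1,\dots,Q_{a-1}^1$, define
$$Q_a^1=Q_0^1-\sum_{c=1}^aP_{2c+1,\,a-c}.$$
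Each $P_{2c+1,a-c}$ has exponent $a$ and equals $\mathbf1(|U|=2c+1)$ for $|U|\le2a+2$. Since $Q_0^1$ is the indicator of odd size, (6) follows. The induction has $r$ steps, so all constants depend only on $\ell$.

**Proof of (a).** Put $P_0=Q_r^0$ and $P_j=P_{j,\,r-\lfloor j/2\rfloor}$ for $1\le j\le2r+1$. Each $P_j$ has exponent $r$ and equals $\mathbf1(|U|=j)$ for $|U|\le2r+1$. For such $U$,
$$\sum_{j=0}^{2r+1}(2p-1)^jP_j(U)=(2p-1)^{|U|}=\mathbb E_p(2x-\mathbf1)^U .$$
The games $(2x-\mathbf1)^U$ with $|U|\le2r+1$ span $\mathcal G_{2r+1}$. Replacing each sign vector $y_k$ by the coalition $(y_k+\mathbf1)/2$ thus gives an exact rule for $\mathbb E_p$ on $\mathcal G_{2r+1}$.

Its $N_0\le d^re^{C\sqrt{\log d}}$ points do not depend on $p$. The absolute values of its weights are bounded by numbers $\bar\omega_k>0$ that do not depend on $p$ and have sum $\bar W\lesssim1$. Repeat the $k$-th point $\lceil N_0\bar\omega_k/\bar W\rceil$ times, and split its weight equally among the copies. The new list has $N\le2N_0$ entries, and all its weights are at most $\bar W/N_0\lesssim1/N$ in absolute value.

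**Proof of (b).** For $g\in\mathcal G_\ell$, write $\delta_S^g(x)=\sum_Uc_Ux^U$, where $U\subseteq D\setminus S$ and $|U|\le\ell-s$. With $\psi_{S,p}$ from Appendix B.1,
$$\mathbb E_p[g\,\psi_{S,p}]=\sum_Uc_U\,p^{|U|},\qquad I_g(S)=\sum_Uc_U\,\mu_{|U|},\qquad\text{where }\mu_{|U|}=\sum_{U\subseteq T\subseteq D\setminus S}m(t).$$
By (2), $|\mu_j|\le\sum_T|\gamma(T,S)|\le A$. So $I_g(S)$ is a linear combination of the coefficients of the polynomial $p\mapsto\mathbb E_p[g\psi_{S,p}]$, with multipliers bounded by $A$. This polynomial has degree less than $\ell$. Interpolation at $p_i=i/(\ell+1)$, for $1\le i\le\ell$, gives numbers $|z_i|\le CA$, independent of $g$, with
$$I_g(S)=\sum_iz_i\,\mathbb E_{p_i}[g\,\psi_{S,p_i}].$$
Since $g\psi_{S,p_i}\in\mathcal G_{\ell+s}\subseteq\mathcal G_{2r+1}$ and $|\psi_{S,p_i}|\le C$, the weights $w_k(S)=\sum_iz_i\,\omega_k(p_i)\,\psi_{S,p_i}(x_k)$ have the required properties. ∎

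### B.4 Proof of Theorem 4.4

Write $\varepsilon=d^{-B}\le\frac13$, so that $(d+1)\varepsilon^2\le1/N$. By symmetry of the index and Theorem 4.2(b),
$$I_g(S)=\sum_kw_k(\pi^{-1}S)\,g(\pi x_k)\qquad\text{for all }g\in\mathcal G_\ell\text{ and all }\pi .$$
On such a game, Theorem 4.1(a) gives $Y_1=I_g$ and $Y_2=Y_3=0$. A round is linear in the game. Its error on $\nu$ therefore equals its error on $f=\nu-g$, where we choose $g\in\mathcal G_\ell$ with $\|f\|_q=\sigma_\ell(\nu)$. We analyze one round on $f$.

**Unbiasedness.** Let $Z_S(f)=\sum_kw_k(\pi^{-1}S)\,Rf(\pi x_k)$. Since $\Pi f\in\mathcal G_\ell$, Theorem 4.1(b) gives
$$\mathbb E[Y_1(S)\mid\pi]=I_{\Pi f}(S)+Z_S(f),\qquad\mathbb E\,Y_2(S)=I_f(S)-I_{\Pi f}(S)-I_{Rf}(S).$$
Each $\pi x_k$ is uniform among the coalitions of its size. Minkowski's inequality and (2) yield, for every game $f$,
$$\big(\mathbb E\,Z_S(f)^2\big)^{1/2}+|I_{Rf}(S)|\lesssim A\varepsilon\|f\|_u . \tag{7}$$

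The bias of $Y_1+Y_2$ is the linear functional $b_S(f)=\mathbb EZ_S(f)-I_{Rf}(S)$, which vanishes on $\mathcal G_\ell$. The operator norm of $R$ on $L^2(u)$ is at most $\varepsilon$, so $\mathrm{Id}-R$ is invertible. We define $\beta_S$ by
$$\mathbb E_{X\sim u}[\beta_S(X)f'(X)]=b_S\big((\mathrm{Id}-R)^{-1}f'\big)\qquad\text{for all games }f'. \tag{8}$$
By (7), $\|\beta_S\|_u\lesssim A\varepsilon$. Since $R\Pi=0$, we have $(\mathrm{Id}-R)^{-1}\Pi=\Pi$. Hence
$$\mathbb E\,Y_3(S)=b_S\big((\mathrm{Id}-R)^{-1}(f-Rf-\Pi f)\big)=b_S(f-\Pi f)=b_S(f),$$
and the round is unbiased.

**Mean squared error.** The error of the round is
$$\big(Y_1-\mathbb E[Y_1\mid\pi]\big)+\big(Y_2-\mathbb EY_2\big)+\big(Z_S(f)-I_{Rf}(S)\big)-Y_3 .$$
We bound the second moments of the four terms, averaged over $S$.

1. Given $\pi$, the summands of $Y_1$ are independent. By Theorems 4.1(c) and 4.2(b), the first term contributes $\lesssim N(A/N)^2\|f\|_u^2$.
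2. By (2) and Theorem 4.1(c), the second term contributes at most $\frac{4A^2}N\,\mathbb E_{T\sim q}(f(T)-L_Tf)^2\lesssim\frac{A^2}N\big(\|f\|_q^2+\|f\|_u^2\big)$.
3. By (7), the third term contributes $\lesssim A^2\varepsilon^2\|f\|_u^2$.
4. Since $\pi$ is uniform and $R$ commutes with permutations, $\beta_{\pi'S}(\pi'x)=\beta_S(x)$ for every permutation $\pi'$. Thus $\operatorname{avg}_S\beta_S(x)^2$ depends only on $|x|$, and it is at most $(d+1)\max_S\|\beta_S\|_u^2\lesssim A^2/N$. By Theorem 4.1(c), the last term contributes $\lesssim A^2\|f\|_u^2/N$.

As $\|f\|_u^2\le2\|f\|_q^2$, one round has MSE $\lesssim A^2\sigma_\ell(\nu)^2/N$. For $K\ge2^{\ell+4}N$, we average at least $K/(2^{\ell+5}N)$ independent unbiased rounds, which proves the theorem. ∎

### B.5 Proof of Theorem 4.5

Assume $\kappa\ne0$. By scaling, it suffices to treat $\sigma^2=48$. Put $n=\lfloor d/(2r)\rfloor$, $h=r-s$ and $[n]=\{1,\dots,n\}$.

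**The games.** Choose $rn$ disjoint pairs of features, and arrange them in $r$ families of $n$ pairs. For the $i$-th pair of family $c$, let $y_i^c\in\{0,\pm1\}$ be the coordinate of its first feature minus that of its second. For $a\in[n]^s$ and $b\in[n]^h$, put
$$y_a=\prod_{c=1}^sy_{a_c}^c,\qquad z_b=\prod_{c=1}^hy_{b_c}^{s+c}.$$
Let $S_a$ consist of the first features of the pairs in $y_a$. The game $y_az_bz_{b'}$ has order at most $s+2h=2r-s\le\ell$, and
$$I_{y_az_bz_{b'}}(S_{a'})=\kappa\,\mathbf1(a=a',\ b=b'). \tag{9}$$
Indeed, if $a\ne a'$ or $b\ne b'$, some pair disjoint from $S_{a'}$ occurs exactly once in the product. Swapping its two features negates the game and preserves the score, so the score is zero. Otherwise the discrete derivative is $z_b^2$, and the score is $\kappa$ by definition.

With independent standard Gaussians $G_{abb'}$ and $G_a$, consider the random game
$$\nu=n^{-(2r-s)/2}\Big(\sum_{a,b,b'}G_{abb'}\,y_az_bz_{b'}+\sum_aG_a\sum_by_az_b^2\Big)\in\mathcal G_\ell .$$
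It satisfies $\mathbb E\,\nu(T)^2\le2$ for every $T$.

**Linear estimators.** Fix coalitions $T_1,\dots,T_K$, and estimate $I_\nu(S_{a'})$ by $\sum_kc_k(a')\nu(T_k)$. The $n^r\times n^r$ matrix
$$H_{(a',b'),(a,b)}=\sum_{k=1}^K\big[c_k(a')z_{b'}(T_k)\big]\big[y_a(T_k)z_b(T_k)\big]$$
has rank at most $K$. Let $\Xi=H-\kappa\,\mathrm{Id}$. By (9), the expected squared error, summed over $a'$, equals
$$n^{s-2r}\Big(\|\Xi\|_F^2+\sum_{a,a'}\Big(\sum_b\Xi_{(a',b),(a,b)}\Big)^2\Big)\ \ge\ n^{s-2r}\|\Xi\|_F^2+n^{-2r}(\operatorname{tr}\Xi)^2 .$$
The inequality keeps the terms with $a=a'$ and applies Cauchy–Schwarz.

If $|\operatorname{tr}\Xi|\ge|\kappa|n^r/2$, the right side is at least $\kappa^2/4$. Otherwise $|\operatorname{tr}H|\ge|\kappa|n^r/2$. Let $P$ be the orthogonal projection onto the column space of $H$. Since $K\le n^r/4$,
$$\sqrt K\,\|\Xi\|_F\ge|\operatorname{tr}(P\Xi)|=|\operatorname{tr}H-\kappa\operatorname{rank}H|\ge|\kappa|n^r/4 .$$
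In both cases, the summed error is at least
$$\tau:=\frac{\kappa^2n^s}{16\max(K,n^s)}.$$

**General estimators.** Fix the random seed of an arbitrary estimator, and condition on its queries and their answers. Each query is determined by the earlier answers. The conditional law of $\nu$ is therefore the Gaussian law obtained by conditioning on its values at those coalitions, regarded as fixed. Its mean is linear in these values, and its covariance does not depend on them. By the previous paragraph, the conditional covariance of $(I_\nu(S_a))_a$ has trace at least $\tau$.

Hence the error vector $\xi=(\hat I(S_a)-I_\nu(S_a))_a$ is conditionally Gaussian with $\mathbb E\|\xi\|_2^2\ge\tau$. Every Gaussian vector, centered or not, satisfies $\mathbb E\|\xi\|_2^4\le3(\mathbb E\|\xi\|_2^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|\xi\|_2^2\ge\tau/2)\ge1/12$, and this also holds unconditionally.

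Since $\mathbb E\|\nu\|_q^2\le2$, we have $\mathbb P(\|\nu\|_q^2>48)\le1/24$. Therefore
$$\mathbb E\big[\|\xi\|_2^2\,\mathbf1(\|\nu\|_q^2\le48)\big]\ge\tau/48 .$$
So some $\nu\in\mathcal G_\ell$ with $\|\nu\|_q^2\le48$ has $\mathrm{MSE}(\nu)\ge\tau/\big(48\binom ds\big)$. As $d/(4r)\le n\le d$, the theorem follows. ∎

### B.6 Proof of Corollary 4.6

We have $\lfloor(\ell+s)/2\rfloor=\lfloor\alpha\rfloor<\alpha$, so Theorem 4.4 applies for large $d$. Proposition 3.2 gives $A\lesssim1$ for the listed indices, and $\sigma_\ell(\nu)\le\tau_\ell$ on $\mathcal C_\tau$. This proves the upper bound.

For the lower bound, every $\nu\in\mathcal G_{\ell+1}$ with $\|\nu\|_q\le\tau_\ell$ lies in $\mathcal C_\tau$. Indeed, $\sigma_j(\nu)\le\tau_\ell\le\tau_j$ for $j\le\ell$, and $\sigma_j(\nu)=0$ for $j>\ell$. Since $\lfloor(\ell+1+s)/2\rfloor=\lfloor\alpha\rfloor+1>\alpha$, Theorem 4.5 applies with $\ell+1$ in place of $\ell$ for large $d$. As $\kappa\ge c$ and $K\ge d^s$, it gives the bound $c\,\tau_\ell^2/K$. ∎
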